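# Incentive Compatible Data Analysis with Arbitrarily Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parties that analyze their private data jointly may misreport it so that they alone learn the result. Kantarcioglu and Jiang gave a sufficient condition for truthful reporting when a trusted party always announces the exact result, and they left the probabilistic model for future work. We give a necessary and sufficient condition for a trusted party with private channels to obtain truthful reports with an arbitrarily small failure probability. It covers every nonconstant function on finite or countable domains, every commonly known prior of full support, and up to $n-1$ colluding parties out of $n$. There are exactly two obstacles: a coalition input that determines the result, and two coalition inputs that carry the same beliefs and give results differing by a nontrivial relabeling. It follows that randomization helps for non-Boolean functions even when inputs are independent. For independent inputs, we also bound how much the parties can value exclusiveness and remain truthful. For two parties and functions bounded away from both obstacles, the bound is tight up to a constant factor in the worst case.

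**Index Terms**—Privacy, noncooperative computation, randomized mechanisms, collusion

## 1 Introduction

Competing organizations often benefit from a joint analysis of their data. Two banks, for instance, may wish to find the accounts that both consider suspicious. Secure multiparty computation lets them do so without exposing anything else, but it cannot make them submit their actual lists. A bank that can recover the true answer from a distorted one may prefer to leave its competitor with the distorted one.

Noncooperative computation, introduced by Shoham and Tennenholtz [15], models this situation. Each party wants the correct result first (*correctness*), and wants the others to miss it second (*exclusiveness*). Kantarcioglu and Jiang [11] applied the model to data analysis. Their main criterion [11, Theorem 3.1] says that truthful reporting is optimal if every lie that affects the result leaves the liar unable to recover it in some case. Set union, set intersection and sums all fail this criterion.

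That analysis assumes that the trusted third party (TTP) always hands everyone the result. The next example shows that a very small departure from this rule can change the conclusion.

**Example 1.1.** Two parties hold independent, uniformly random nonempty subsets of $\{1,2\}$ and want their intersection. A party holding $\{1\}$ can report $\{1,2\}$, mislead its competitor, and still recover the answer. Now let the TTP withhold the result, with probability $\varepsilon$, from any party that reports $\{1,2\}$. A party that guesses optimally has the following error probabilities.

| True set | Reports $\{1\}$ | Reports $\{2\}$ | Reports $\{1,2\}$ |
|---|---|---|---|
| $\{1\}$ | $0$ | $1/3$ | $\varepsilon/3$ |
| $\{2\}$ | $1/3$ | $0$ | $\varepsilon/3$ |
| $\{1,2\}$ | $1/3$ | $1/3$ | $2\varepsilon/3$ |

For every $0<\varepsilon<1/2$, the truth is the only best report.

This paper determines exactly when such a repair is possible.

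### 1.1 Our Contributions

We work with a TTP that has a private channel to each party, finite or countable input domains, and a commonly known prior of full support. We use no payments and no verification of inputs.

1. Theorem 3.1 gives a necessary and sufficient condition for a nonconstant function to be computed truthfully with arbitrarily small error, against coalitions of at most $t<n$ parties. The condition is strictly weaker than that of [11, Theorem 3.1]. Some error must be allowed, since that criterion cannot be weakened at error zero.
2. For independent inputs, the deterministic and probabilistic models coincide for two-valued functions, as in [15], but differ for three-valued ones. This answers the question recorded in [11, footnote 2]. For independent inputs the mechanism can also be made perfectly private (Theorem 3.4).
3. Theorem 3.5 carries the two-party reduction [11, Theorem 3.2] to the probabilistic model, for inputs that are combined in a commutative monoid.
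4. For independent inputs, Section 5 bounds the largest weight on exclusiveness that a mechanism with error $\varepsilon\le1/4$ can tolerate. Among two-party functions with at most $m$ values that are bounded away from both obstacles, its worst-case value is $\Theta(\min\{\varepsilon/\log m,\ 1/m\})$.

Section 2 reviews earlier work and sets up the model. Section 3 proves the characterization, and Section 4 applies it to common tasks. Section 5 contains the quantitative results, and Section 6 lists what remains open.

## 2 Related Work and Background

We first place the results in the literature and then define the model. Table 1 collects the notation. Logarithms are to base two.

**TABLE 1. Notations and Terminologies**

| Symbol | Meaning |
|---|---|
| DNCC, PNCC | Deterministically, probabilistically noncooperatively computable |
| $a,\ b,\ y$ | A coalition's true input, its report, and the outsiders' input |
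| $f_a,\ p_a$ | The row and the belief of $a$ |
| $E_S(a,b)$ | Least error probability of coalition $S$ |
| $W_j(a,b)$ | Error probability of outsider $j$ |

### 2.1 Incentives in Privacy-Preserving Data Analysis

The closest work is that of Shoham and Tennenholtz [15]. They characterize the Boolean functions computable against a single deviating party, in deterministic, probabilistic and subsidized models, for independent and for correlated inputs. Our two obstacles generalize their notions of *dominated* and *reversible* functions. McGrew et al. [13] add further motives, and Ashlagi et al. [2] study group deviations. Kantarcioglu and Jiang [11] treat general outputs and coalitions in the deterministic model. We know of no earlier characterization of the probabilistic model for general outputs.

Other work changes the setting. Brânzei et al. [4] give different parties different outputs for union, intersection and averaging. Their utilities measure the amount of information gained, and their parties can hide data but cannot forge it. Kantarcioglu and Nix [12] use payments. Dorner et al. [7] deter manipulation in collaborative learning through payments or noise in the returned estimate. Gafni and Tennenholtz [8] study repeated submissions, and Halpern and Teague [9] study rational computation without a TTP.

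Several of our tools are borrowed. Creating incentives on an event of small probability is the idea of virtual implementation [1]. Eliciting a preference through a randomly drawn choice goes back to Becker et al. [3], and separating types by their beliefs to Crémer and McLean [6]. Sharing a secret separately within each authorized set is the standard approach to general access structures [10]. The potential in Theorem 5.1 follows Rochet's cyclic monotonicity argument [14].

### 2.2 Noncooperative Computation

There are $n\ge2$ parties. Party $i$ holds $v_i$ from a finite or countable set $D_i$. The profile $v$ has a commonly known distribution $p$ with $p(v)>0$ for all $v$. Full support is also assumed in [11], and *prior* always means such a distribution. The function $f$ is nonconstant, and $R$ is its set of values.

Fix $1\le t<n$. A *coalition* is a nonempty set of at most $t$ parties, controlled by one adversary. For any nonempty proper set $S$ of parties and any $a\in D_S=\prod_{i\in S}D_i$, define the *row* and the *belief* of $a$ by
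$$f_a(y)=f(a,y),\qquad p_a(y)=p(v_{-S}=y\mid v_S=a),\qquad y\in D_{-S}.$$
The *partition* of a row is the partition of $D_{-S}$ into its level sets. With $y$ drawn from $p_a$, put
$$h(a,b)=\Pr[f_b(y)\ne f_a(y)],\qquad \ell(a,b)=\min_{g:R\to R}\Pr[g(f_b(y))\ne f_a(y)],$$
$$u(a)=\min_{r\in R}\Pr[f_a(y)\ne r].$$
Thus $h$ is the chance that the lie $b$ changes the result, $\ell$ is the liar's error after the best correction, and $u$ is its error with no help from the TTP.

**Definition 2.1 ([11], [15], restated).** The function $f$ is $(n,t)$-DNCC if $\ell(a,b)>0$ for every coalition $S$ and all $a,b\in D_S$ with $f_a\ne f_b$.

For $f_a\ne f_b$, the criterion of [11, Theorem 3.1] asks for $y,y'$ such that $f_b(y)=f_b(y')$, $f_a(y)\neq f_a(y')$ and $f_a(y)\ne f_b(y)$. The first two requirements say that $\ell(a,b)>0$. The third can then be met by exchanging $y$ and $y'$ if needed. So that criterion is equivalent to Definition 2.1 with $t=1$.

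We now extend the probabilistic model of [15] to general outputs and to this adversary. A *mechanism* maps the reports to a random tuple of private messages, one for each party. It also gives each party an *output rule*, a function of its input and its message. All maps are measurable. The mechanism is *$\varepsilon$-accurate* if, for every truthfully reported $v$, each party outputs $f(v)$ with probability at least $1-\varepsilon$.

Suppose that coalition $S$ holds $a$ and reports $b$, while the outsiders report truthfully. Let $E_S(a,b)$ be the least probability of error in guessing $f_a(y)$ from all the messages sent to $S$. It is attained by guessing a value of largest posterior probability. A truthful coalition may pool its messages too. For $j\notin S$, let $W_j(a,b)$ be the probability that $j$ does not output $f_a(y)$.

The output rules are *optimal* if each truthful party $i$ with input $a$ attains $E_{\{i\}}(a,a)$ by following its rule.

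**Definition 2.2.** A mechanism is *incentive compatible* if its output rules are optimal and, for every coalition $S$ and all $a,b\in D_S$,

- either $E_S(a,b)>E_S(a,a)$,
- or $E_S(a,b)=E_S(a,a)$ and $W_j(a,b)\le W_j(a,a)$ for all $j\notin S$.

The function $f$ is $(n,t)$-PNCC under $p$ if it has an $\varepsilon$-accurate incentive compatible mechanism for every $\varepsilon\in(0,1)$.

A $0$-accurate incentive compatible mechanism exists exactly when $f$ is DNCC. If $f$ is DNCC, announcing the result is such a mechanism. Conversely, every $0$-accurate mechanism delivers $f_b(y)$ to both the liar and the outsiders, so a lie with $\ell(a,b)=0<h(a,b)$ violates Definition 2.2.

## 3 Characteristics of PNCC Functions

Definition 2.2 ranges over all mechanisms and all guessing rules, which makes it hard to apply. We replace it by a condition on rows and beliefs.

**Definition 3.1.** An input $a\in D_S$ is *dominating* if $f_a$ is constant. Inputs $a,b\in D_S$ form a *reversible pair* if $f_a\ne f_b$, the two rows have the same partition, and $p_a=p_b$.

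**Theorem 3.1.** *A nonconstant function on finite or countable domains is $(n,t)$-PNCC under a full-support prior if and only if no coalition has a dominating input or a reversible pair. In that case, for every $\varepsilon\in(0,1)$, the mechanism can be chosen so that $E_S(a,b)>E_S(a,a)$ whenever $f_a\ne f_b$.*

The deterministic criterion requires every lie that affects the result to lose information the liar needs. Theorem 3.1 also handles lies that gain information, and lies that imitate an input with different beliefs. We prove it through two lemmas. The first limits what any accurate mechanism can do.

**Lemma 3.2.** *In an $\varepsilon$-accurate mechanism, $E_S(a,a)\le\varepsilon$, $W_j(a,a)\le\varepsilon$ and $W_j(a,b)\ge(1-\varepsilon)h(a,b)$. If $p_a=p_b$, then also*
$$E_S(a,b)\le E_S(b,b)+\ell(a,b),\qquad W_j(a,b)\ge W_j(b,b)+(1-2\varepsilon)h(a,b).\tag{1}$$

**Proof.** The first two bounds follow from accuracy, since a coalition can copy the output of a member.

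Fix $y$. From the viewpoint of $j$, the run with report $b$ is the truthful run on $(b,y)$. Let $e(y)\le\varepsilon$ be the probability that $j$ misses $f_b(y)$ in this run. If $f_a(y)=f_b(y)$, then $j$ misses $f_a(y)$ with probability $e(y)$. Otherwise it does so with probability at least $1-\varepsilon\ge e(y)+1-2\varepsilon$. Averaging over $y$ gives both lower bounds on $W_j(a,b)$.

Finally, the coalition can guess $f_b(y)$ as it would with true input $b$, and then apply a map $g$ attaining $\ell(a,b)$. When $p_a=p_b$, the union bound gives the first inequality in (1). □

The second lemma lets us set the incentives of each coalition separately, although coalitions overlap.

A *penalty rule* for a coalition $T$ has two parts. The first is a discrete random *test* $\tau_T$, drawn independently of the inputs and reports. The second is a function $K_T(\tau_T,b;\cdot):D_{-T}\to[0,1]$ for each test and each report $b\in D_T$.

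Embed $R\cup\{\bot\}$ in a finite cyclic group if $R$ is finite, and in $\mathbb R/\mathbb Z$ otherwise. To *share* $z$ among a set of parties is to give them uniformly random group elements with sum $z$. Any proper subset of these shares is uniform and independent of $z$. Sharing with a single party simply sends it $z$.

Given penalty rules and reports $v'$, the *layered mechanism* proceeds as follows. All random choices are independent.

1. With probability $1-\varepsilon$, set $s=0$. Otherwise draw $s$ uniformly from $\{1,\dots,t\}$. Announce $s$.
2. Share $f(v')$ afresh within every set of $s+1$ parties.
3. If $s\ge1$, do the following for every set $T$ of $s$ parties. Draw and announce $\tau_T$. Set $z_T=\bot$ with probability $K_T(\tau_T,v'_T;v'_{-T})$, and $z_T=f(v')$ otherwise. Share $z_T$ within $T$.

For $a\in D_S$ and $K:D_{-S}\to[0,1]$, define
$$L_a(K)=\min_{r\in R}\sum_{y:\,f_a(y)\ne r}p_a(y)K(y),\qquad \pi_S(a,b)=\mathbb E\,L_a\big(K_S(\tau_S,b;\cdot)\big).$$
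If $K$ is a constant $c$, then $L_a(K)=c\,u(a)$.

The output rule of party $j$ is as follows. If $s=0$, or if $s=1$ and $z_{\{j\}}\ne\bot$, it outputs the value received. If $s=1$ and $z_{\{j\}}=\bot$, it outputs a fixed minimizer $r$ in $L_{v_j}(K_{\{j\}}(\tau_{\{j\}},v_j;\cdot))$. If $s\ge2$, it outputs a fixed minimizer in $u(v_j)$.

**Lemma 3.3.** *The layered mechanism is $\varepsilon$-accurate, its output rules are optimal, and*
$$E_S(a,b)-E_S(a,a)\ \ge\ (1-\varepsilon)\,\ell(a,b)+\frac{\varepsilon}{t}\big(\pi_S(a,b)-\pi_S(a,a)\big).\tag{2}$$

**Proof.** Accuracy holds because everyone receives the result when $s=0$. Since $s$ is public and independent of the inputs, we may compare the least errors for each $s$ separately.

- If $s=0$, the error is $\ell(a,b)$ for the report $b$ and zero for the truth.
- If $0<s<|S|$, then $S$ contains $s+1$ parties and recovers $f(v')$. The truth gives error zero.
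- If $s>|S|$, then $S$ holds no complete sharing. Its messages are independent of $y$, and every report gives error $u(a)$.
- If $s=|S|$, the only complete sharing held by $S$ is that of $z_S$. Given $\tau_S$, the event $z_S=\bot$ contributes exactly $L_a(K_S(\tau_S,b;\cdot))$ to the least error. The complementary event contributes a nonnegative amount, which is zero when $b=a$.

Weighting the cases by their probabilities gives (2). For a single truthful party, the output rule attains the least error in each case. □

**Proof of Theorem 3.1.** *Necessity.* If $a$ is dominating, choose $b$ with $f_b\ne f_a$, which is possible because $f$ is nonconstant. If there is a reversible pair, take $a,b$ to be that pair, and note that $h(a,b)=h(b,a)$. In both cases $h=h(a,b)>0$.

Consider any $\varepsilon$-accurate mechanism with $\varepsilon<h/2$. In the first case $E_S(a,b)=0\le E_S(a,a)$. In the second, name the two inputs so that $E_S(b,b)\le E_S(a,a)$. As $\ell(a,b)=0$, (1) again gives $E_S(a,b)\le E_S(a,a)$. But by Lemma 3.2,
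$$W_j(a,b)\ge(1-\varepsilon)h>\varepsilon\ge W_j(a,a)$$
for every outsider $j$. Hence the mechanism is not incentive compatible.

*Sufficiency.* Call two inputs of the same set of parties *twins* if they have the same row and the same belief. For a coalition $S$, a *class* is an equivalence class of twins in $D_{-S}$, where the elements of $D_{-S}$ are viewed as inputs of the complement of $S$. We need two facts.

**(F1)** Each row $f_a$ is constant on each class $C$, and $p_a$ is determined by the numbers $p_a(C)$. Indeed, $p(a\mid y)$ is constant on $C$, so Bayes' rule gives $p_a(y)=p_a(C)\,p(y)/p(C)$ for $y\in C$.

**(F2)** Let $a,b\in D_S$ be twins, let $j\notin S$, and let $x$ be an input of the remaining parties, if there are any. Then $(a,x)$ and $(b,x)$ are twins in $D_{-\{j\}}$. Indeed, $f(a,x,v_j)=f(b,x,v_j)$ and $p(a,x,v_j)/p(b,x,v_j)=p(a)/p(b)$ for every $v_j$.

Let $\mathcal K_S$ consist of the functions $\alpha\mathbf 1_C+\beta\mathbf 1_{C'}$, where $C\neq C'$ are classes and $\alpha,\beta\in(0,1]$ are rational. This set is countable. It is nonempty because rows are nonconstant. By (F1),
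$$L_a(\alpha\mathbf 1_C+\beta\mathbf 1_{C'})=\begin{cases}\min\{\alpha p_a(C),\ \beta p_a(C')\}&\text{if } f_a(C)\ne f_a(C'),\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

We use the layered mechanism with the following penalty rule. The test is a pair $(K,K')$ drawn from a fixed distribution of full support on $\mathcal K_S\times\mathcal K_S$. On report $b$, the TTP applies $K$ if $L_b(K)\le L_b(K')$, and $K'$ otherwise.

A truthful coalition always gets the function that costs it less, so $\pi_S(a,b)\ge\pi_S(a,a)$. The inequality is strict if some pair satisfies
$$L_a(K)<L_a(K')\quad\text{and}\quad L_b(K)>L_b(K').\tag{4}$$
By (2), we always have $E_S(a,b)\ge E_S(a,a)$, strictly if $\ell(a,b)>0$ or if (4) holds. Assume therefore that $\ell(a,b)=0$. By full support, the partition of $f_b$ refines that of $f_a$.

**Case 1.** The partitions differ. Choose classes $C,C'$ on which $f_a$ agrees and $f_b$ differs, and let $K=\mathbf 1_C+\mathbf 1_{C'}$. Then $L_a(K)=0<L_b(K)$. Since $a$ is not dominating, there are classes $B,B'$ on which $f_a$ differs. Let $K'=\gamma(\mathbf 1_B+\mathbf 1_{B'})$ with $\gamma$ rational and $0<\gamma<L_b(K)$. Then $L_a(K')>0$ and $L_b(K')\le\gamma$, so (4) holds.

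**Case 2.** The partitions agree and $p_a\ne p_b$. By (F1), there are classes with $p_a(C)<p_b(C)$ and $p_a(C')>p_b(C')$. Choose a rational $q$ with
$$\frac{p_b(C')}{p_b(C)}<q<\frac{p_a(C')}{p_a(C)}.$$
Choose classes $B,B'$ with $f_a(B)\ne f_a(C)$ and $f_a(B')\ne f_a(C')$. The same two inequalities hold for $f_b$. Let
$$K=q\gamma\mathbf 1_C+\mathbf 1_B,\qquad K'=\gamma\mathbf 1_{C'}+\mathbf 1_{B'}.$$
For small rational $\gamma>0$, (3) gives $L_c(K)=q\gamma p_c(C)$ and $L_c(K')=\gamma p_c(C')$ for both $c=a$ and $c=b$. The choice of $q$ now gives (4).

**Case 3.** The partitions agree and $p_a=p_b$. There is no reversible pair, so $a$ and $b$ are twins. The output of an outsider $j$ depends only on $v_j$, on $s$, on $\tau_{\{j\}}$, on $f(v')$, and on whether $z_{\{j\}}=\bot$. Its penalty functions are constant on classes. By (F2), for each $y$ its output has the same distribution under the reports $a$ and $b$. Hence $W_j(a,b)=W_j(a,a)$.

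Definition 2.2 holds in every case. Strictness can fail only in Case 3, where $f_a=f_b$. □

**Example 3.1.** Let the inputs be independent, so that all inputs of a coalition have the same belief. If $f$ takes two values, a nonconstant row that is a function of another row has the same partition as that row. Theorem 3.1 then shows that PNCC and DNCC coincide, as [15] found for a single deviating party.

With three values they differ. Consider the two-party function with the symmetric matrix
$$\begin{pmatrix}0&1&2\\1&1&0\\2&0&0\end{pmatrix}.$$
Its rows are nonconstant and have distinct partitions, so it is $(2,1)$-PNCC. Its second row is a function of its first, so it is not $(2,1)$-DNCC.

This separation does not depend on messages outside $R$. When $t=1$, the TTP can apply the output rules itself and send each party only the resulting value. Truthful parties are unaffected, and liars learn no more than before.

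### 3.1 Privacy under Independent Inputs

The penalties above depend on the outsiders' inputs. With probability at most $\varepsilon$, they may therefore reveal more than the result. For independent inputs, a simpler rule avoids any such leak.

**Theorem 3.4.** *Let $f$ be $(n,t)$-PNCC under an independent prior, and let $0<\varepsilon<1/3$. There is an $\varepsilon$-accurate incentive compatible mechanism in which the messages to any set $A$ of parties can be simulated exactly from $v'_A$ and $f(v')$. It uses the prior only through samples, and it evaluates $f$ at most $1+2\max_{1\le s\le t}\binom ns$ times.*

**Proof.** Let the test for $S$ be two independent samples $y',y''$ from the prior on $D_{-S}$. On report $b$, apply the constant penalty $1$ if $f_b(y')\ne f_b(y'')$, and $0$ otherwise. Writing $G(b)=\Pr[f_b(y')\ne f_b(y'')]$, we have $\pi_S(a,b)=u(a)G(b)$.

If $f_a$ separates $y',y''$ and $f_b$ does not, then a map $g$ attaining $\ell(a,b)$ errs on one of them. Hence $G(a)-G(b)\le2\ell(a,b)$, and the right side of (2) is at least $(1-3\varepsilon)\ell(a,b)$. This is positive when $\ell(a,b)>0$.

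Suppose that $\ell(a,b)=0$ and $f_a\ne f_b$. By Theorem 3.1, the partition of $f_b$ strictly refines that of $f_a$, and $u(a)>0$. Thus $G(b)>G(a)$, and the right side of (2) is again positive. If $f_a=f_b$, it is zero, and the outsiders' outputs are unaffected because their penalties do not depend on the report of $S$.

The only complete sharings that $A$ can hold are those of $f(v')$ and of $z_T$ for $T\subseteq A$. Each such $z_T$ is determined by $f(v')$, $v'_T$ and the test. All other shares held by $A$ are independent and uniform, which gives the simulation. The TTP evaluates $f$ once on $v'$ and twice per test. □

### 3.2 Collusion and the Two-Party Case

Many tasks first pool the inputs, by a union or a sum for example, and then evaluate a function of the pool. For such tasks one two-party check suffices.

**Theorem 3.5.** *Let $(D,*)$ be a finite or countable commutative monoid, let $F$ be nonconstant on $D$, and let $f_n(v)=F(v_1*\cdots*v_n)$. The following are equivalent.*

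1. *$f_2$ is $(2,1)$-PNCC under some independent prior.*
2. *For some $n>t\ge1$, $f_n$ is $(n,t)$-PNCC under some independent prior.*
3. *For every $n\ge2$, $f_n$ is $(n,n-1)$-PNCC under every prior.*

**Proof.** Since $D$ has an identity, the pooling maps $D_S\to D$ and $D_{-S}\to D$ are onto. The rows of any coalition are therefore the functions $x\mapsto F(c*x)$, $c\in D$, composed with one fixed surjection. This composition preserves and reflects constancy, equality of rows, and equality of partitions.

By Theorem 3.1, each of statements 1 and 2 says that these functions are nonconstant and that distinct ones have distinct partitions. By the same theorem, this condition implies statement 3. Statement 3 contains statement 1. □

## 4 Analyzing Data Analysis Tasks under the PNCC Model

We now revisit union, intersection and sums, which are not DNCC by [11, Theorems 4.3–4.5]. The attacks given there (removing elements, adding elements, and shifting a summand) remain available on the domains below.

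### 4.1 Set Operations

**Theorem 4.1.** *Let each input range over the subsets of size at most $k$, where $k\ge1$, of a nonempty finite or countable universe $U$. Under any prior, set union is $(n,t)$-PNCC if and only if $tk<|U|$.*

**Proof.** If $tk\ge|U|$, then $t$ parties can cover $U$, which is a dominating input.

Let $tk<|U|$, and let $A$ be the union of a coalition's sets. Compare the outsider profile in which all sets are empty with one in which a single set is changed to $\{x\}$. The row separates them exactly when $x\notin A$. Since $A\ne U$, the row is nonconstant. Its partition determines $A$, and hence the row itself, so there is no reversible pair. □

**Theorem 4.2.** *Let each input range over the nonempty subsets of a finite universe $U$ with $|U|\ge2$. Under any prior, set intersection is $(n,t)$-PNCC if and only if $t=1$.*

**Proof.** Two parties with disjoint sets have a dominating input, which rules out $t\ge2$.

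Let a single party hold $A$, and let $x\in A$. Its row separates the profile in which all outsiders hold $U$ from the one in which all hold $U\setminus\{x\}$. The row of a set not containing $x$ does not separate them. So rows are nonconstant, and different sets have different partitions. □

### 4.2 Maxima and Sums

**Theorem 4.3.** *The maximum of nonnegative integers is $(n,n-1)$-PNCC under every prior. The sum over a nontrivial finite or countable abelian group is $(n,t)$-PNCC if and only if, for each coalition, inputs with different sums have different beliefs.*

**Proof.** The function $x\mapsto\max\{c,x\}$ has the partition $\{0,\dots,c\},\{c+1\},\{c+2\},\dots$. These partitions are nontrivial and distinct, so Theorems 3.1 and 3.5 apply.

For the sum, all rows of a coalition are nonconstant and have the same partition. Two rows differ exactly when the coalition's sums differ. Theorem 3.1 gives the claim. □

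## 5 Truthful Computation When Exclusiveness Has a Price

So far, any loss of correctness has outweighed any gain in exclusiveness. A real competitor may accept a small error in order to cause a large one. Throughout this section the inputs are independent.

**Definition 5.1.** For $\lambda\in[0,1]$, a mechanism with optimal output rules is *$\lambda$-stable* if
$$E_S(a,b)-E_S(a,a)\ge\lambda\big(W_j(a,b)-W_j(a,a)\big)$$
for all coalitions $S$, all $a,b\in D_S$ and all $j\notin S$. Let $\lambda^*(\varepsilon)$ be the supremum of the $\lambda\in[0,1]$ for which an $\varepsilon$-accurate $\lambda$-stable mechanism exists.

We measure the distance of $f$ from the two obstacles by
$$u=\inf_{S,a}u(a),\qquad \rho=\inf_{S,\ f_a\ne f_b}\frac{\ell(a,b)+\ell(b,a)}{h(a,b)}.$$
We also define
$$\Lambda(\delta)=\inf\frac{\delta+\sum_{i=1}^k\ell(a_{i-1},a_i)}{\sum_{i=1}^k h(a_{i-1},a_i)},$$
where the infimum is over coalitions $S$ and finite sequences $a_0,\dots,a_k\in D_S$ with a positive denominator. Since $\ell\le h$, long sequences that alternate between two different rows show that $\Lambda(\delta)\le1$.

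The next theorem determines $\lambda^*$ for each function with $u>0$ within a factor $O(t/u)$, because $\Lambda(\varepsilon/t)\ge\Lambda(\varepsilon)/t$. This factor does not depend on $n$.

**Theorem 5.1.** *For independent inputs and $0<\varepsilon\le1/4$,*
$$(1-\varepsilon)\,u\,\Lambda(\varepsilon/t)\ \le\ \lambda^*(\varepsilon)\ \le\ 4\Lambda(\varepsilon).$$

**Proof.** Take an $\varepsilon$-accurate $\lambda$-stable mechanism, a coalition $S$ and an outsider $j$. Let $\psi(a)=E_S(a,a)-\lambda W_j(a,a)$, which lies in $[-\varepsilon,\varepsilon]$. Stability and (1) give
$$\psi(b)-\psi(a)+\ell(a,b)\ge\lambda(1-2\varepsilon)h(a,b)\ge\tfrac{\lambda}{2}h(a,b).$$
Summing along any sequence gives $2\varepsilon+\sum\ell\ge\frac\lambda2\sum h$. This proves the upper bound.

For the lower bound, write $\Lambda=\Lambda(\varepsilon/t)$. Let $\phi_S(b)$ be the supremum of
$$\sum_i\big(\Lambda h(a_{i-1},a_i)-\ell(a_{i-1},a_i)\big)$$
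over all sequences ending at $b$, including the one-term sequence. By the definition of $\Lambda$, we have $0\le\phi_S\le\varepsilon/t$. Appending $b$ to sequences ending at $a$ shows that
$$\phi_S(b)-\phi_S(a)\ge\Lambda h(a,b)-\ell(a,b).$$

Use the layered mechanism with a trivial test and the constant penalty $(1-\varepsilon)t\phi_S(b)/\varepsilon\in[0,1]$. By (2) and $u(a)\le1$,
$$E_S(a,b)-E_S(a,a)\ge(1-\varepsilon)\Big[\ell(a,b)+u(a)\big(\Lambda h(a,b)-\ell(a,b)\big)\Big]\ge(1-\varepsilon)\,u\,\Lambda\, h(a,b).$$
An outsider's penalty depends only on its own report. Whenever $f_a(y)=f_b(y)$, its output therefore has the same distribution under the reports $a$ and $b$. Hence $W_j(a,b)-W_j(a,a)\le h(a,b)$, and the mechanism is $(1-\varepsilon)u\Lambda$-stable. □

Next we bound $\lambda^*$ in terms of the number of outputs and the probability of the least likely profile.

**Theorem 5.2.** *Let the inputs be independent, let $f$ take at most $m$ values, and let $p(v)\ge2^{-N}$ for all $v$, where $N=\infty$ is allowed. Put $\kappa=\min\{m,N\}$. For $0<\varepsilon\le1/4$,*
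$$\lambda^*(\varepsilon)\ \ge\ \frac34\,u\rho\,\min\Big\{\frac{\varepsilon}{t\log m},\ \frac1{5\kappa}\Big\}.$$

We use two standard facts [5]. By Kraft's theorem, a binary prefix code with lengths $d_i$ exists exactly when $\sum_i2^{-d_i}\le1$. By Fano's inequality, if $X$ takes values in $R$ and can be guessed from $Z$ with error probability $\ell$, then $H(X\mid Z)\le\ell\log(e/\ell)+\ell\log|R|$. The right side is read as zero when $\ell=0$.

**Proof.** For each coalition we construct $\Phi:D_S\to\mathbb R$, with values in an interval of length $\log m$, such that
$$\ell(b,a)\le\Phi(b)-\Phi(a)+(5\kappa-1)\,\ell(a,b).\tag{5}$$
This suffices. Along any sequence, (5) and the definition of $\rho$ give
$$\rho\sum_i h(a_{i-1},a_i)\le\log m+5\kappa\sum_i\ell(a_{i-1},a_i).$$
Hence $\Lambda(\delta)\ge\rho\min\{\delta/\log m,\ 1/(5\kappa)\}$, and Theorem 5.1 applies.

Write $X=f_a(y)$ and $Z=f_b(y)$.

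**Case 1: $\kappa=N$.** Let $\Phi(a)=H(X)\in[0,\log m]$. A distribution with largest probability $q$ has entropy at least $-\log q\ge1-q$. Therefore
$$\ell(b,a)\le H(Z\mid X)=H(Z)-H(X)+H(X\mid Z).$$
Now $|R|\le2^N$, and $\ell(a,b)$ is either zero or at least $2^{-N}$. Fano's inequality gives $H(X\mid Z)\le(2N+2)\ell(a,b)$. Since $f$ is nonconstant, $N\ge1$, and so $2N+2\le5N-1$.

**Case 2: $\kappa=m$.** For a finitely supported random variable $V$, let $J(V)$ be the least expected length of a binary prefix code for its support together with one spare symbol $\star$ of probability zero. Put $\Phi(a)=J(X)$. Then
$$1\le\Phi(a)\le\lceil\log(m+1)\rceil\le1+\log m.$$
We claim that
$$J(X)+\ell(b,a)\ \le\ J(X,Z)\ \le\ J(Z)+(m+\lceil\log m\rceil)\,\ell(a,b).\tag{6}$$
This implies (5), since $m+\lceil\log m\rceil\le5m-1$.

For the left inequality, take an optimal code for $(X,Z)$. For each value $x$, let $d_x$ be the least length of a word assigned to a pair $(x,z)$. Give $x$ the length $d_x$ if exactly one such pair attains it, and the length $d_x-1$ otherwise. Keep the length of $\star$. The Kraft sum does not increase, so a code with these lengths exists. For each $x$, all pairs $(x,z)$ except at most one are shortened by at least one bit, and none is lengthened. The expected length thus falls by at least
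$$\sum_x\Big(\Pr[X=x]-\max_z\Pr[X=x,\,Z=z]\Big)=\ell(b,a).$$

For the right inequality, take an optimal code $w$ for $Z$. After contracting nodes with one child, its tree is full and has at most $m+1$ leaves, so $|w(\star)|\le m$. Let $g$ attain $\ell(a,b)$, and name each $x\in R$ by a distinct string $\langle x\rangle$ of $\lceil\log m\rceil$ bits. Encode $(x,z)$ by $w(z)$ if $x=g(z)$, and by $w(\star)w(z)\langle x\rangle$ otherwise. For the spare symbol use $w(\star)w(z_0)\langle g(z_0)\rangle$, where $z_0$ is any value of $Z$. This is a prefix code. It adds at most $m+\lceil\log m\rceil$ bits, and only on an event of probability $\ell(a,b)$. This proves (6). □

For two parties, both terms in Theorem 5.2 are necessary.

**Theorem 5.3.** *Let $m\ge16$, $N\ge\max\{8,\log m\}$, $\kappa=\min\{m,N\}$ and $0<\varepsilon\le1/4$. There is a two-party function with at most $m$ values and independent uniform inputs satisfying $p(v)\ge2^{-N}$, such that $u,\rho\ge1/4$ and*
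$$\lambda^*(\varepsilon)\le72\min\Big\{\frac{\varepsilon}{\log m},\ \frac1\kappa\Big\}.$$

**Proof.** We give one function for each term and use the one whose term is smaller.

**Case 1: the term $\varepsilon/\log m$.** Let $k=\lfloor(\log m)/2\rfloor\ge2$, and take intersection on the nonempty subsets of $\{1,\dots,k\}$. There are at most $2^k\le m$ values and at most $4^k\le2^N$ profiles.

Let $x\in A$. Pair each nonempty set $Y$ not containing $x$ with $Y\cup\{x\}$. This gives $2^{k-1}-1$ disjoint pairs. The row of $A$ separates each pair, and the row of a set $B$ not containing $x$ separates none. So $u(A)$ and $\ell(A,B)$ are both at least $(2^{k-1}-1)/(2^k-1)\ge1/3$. Hence $u,\rho\ge1/3$.

Along the sequence $\{1\},\{1,2\},\dots,\{1,\dots,k\}$, every step has $\ell=0$ and $h\ge1/2$. Since $\log m<2k+2\le6(k-1)$, Theorem 5.1 gives
$$\lambda^*(\varepsilon)\le\frac{8\varepsilon}{k-1}\le\frac{48\varepsilon}{\log m}.$$

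**Case 2: the term $1/\kappa$.** Let $k=\lfloor\kappa/4\rfloor\ge2$. For $k$-bit integers $x,y$, put $c(x,y)=0$ if $y\le x$. Otherwise let $c(x,y)\in\{1,\dots,k\}$ be the first position at which they differ, counted from the most significant bit. Each party also holds a symbol from $\{0,1,2\}$, and
$$f\big((x,\sigma),(y,\sigma')\big)=\begin{cases}\#&\text{if }\sigma=\sigma',\\ c(x,y)&\text{otherwise.}\end{cases}$$
There are $k+2\le m$ values and $9\cdot4^k\le2^N$ profiles. Every row equals $\#$ with probability $1/3$, so $u\ge1/3$.

To bound $\rho$, it suffices to treat the first party, because $c(x,y)=c(\bar y,\bar x)$, where the bar denotes bitwise complement. Suppose that its inputs $a$ and $b$ carry different symbols. Let $\sigma$ be the symbol of $a$, and let $\sigma''$ be the symbol used by neither. For each $y$, the inputs $(y,\sigma)$ and $(y,\sigma'')$ are separated by $f_a$ and not by $f_b$. Hence $\ell(a,b)\ge1/3$.

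If the symbols agree, then $h$ and $\ell$ are $2/3$ times the corresponding quantities $h_c$ and $\ell_c$ for $c$. Let $x<x'$ first differ at position $j$. Let $I$ and $I'$ be the sets of strings that share their first $j$ bits with $x$ and with $x'$, respectively. Each has probability $2^{-j}$. The two rows agree outside $I\cup I'$. On $I'$, the row of $x$ equals $j$ and the row of $x'$ never does. Thus
$$2^{-j}\le h_c(x,x')\le2\cdot2^{-j}.\tag{7}$$
Let $Q=\{y\in I':y\le x'\}$.

- If $|Q|\le|I'|/2$, the row of $x'$ takes each value on at most half of $I'$, while the row of $x$ is constant there. So $\ell_c(x',x)\ge2^{-j}/2$.
- If $|Q|>|I'|/2$, note that the row of $x'$ is zero on $I\cup Q$, while the row of $x$ equals $j$ on $Q$ and nowhere on $I$. Any guess errs on all of $Q$ or on all of $I$. So $\ell_c(x,x')\ge2^{-j}/2$.

Together with (7), this proves $\rho\ge1/4$.

Finally, consider the sequence $x=0,1,\dots,2^k-1$ with a fixed symbol. If $x$ and $x+1$ first differ at position $j$, then $c(x,y)=\min\{j,\ c(x+1,y)\}$ for every $y\ne x+1$. So each step has $\ell_c\le2^{-k}$, and $\sum\ell_c\le1$. Exactly $2^{j-1}$ steps have their first difference at position $j$, so (7) gives $\sum h_c\ge k/2$. Therefore
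$$\Lambda(\varepsilon)\le\frac{1/4+2/3}{k/3}<\frac3k.$$
Since $\kappa<4k+4\le6k$, Theorem 5.1 gives $\lambda^*(\varepsilon)\le12/k\le72/\kappa$. □

Taking $N=\infty$ in Theorems 5.2 and 5.3 gives the worst-case rate stated in Section 1.1, for two-party functions with $u,\rho\ge1/4$.

## 6 Conclusion and Future Work

Once a TTP with private channels may fail with arbitrarily small probability, dominating inputs and reversible pairs are the only obstacles to truthful reporting. This holds on finite and countable domains, for every known prior of full support and every coalition bound $t<n$. Table 2 summarizes the consequences for the tasks of Section 4.

**TABLE 2. Classification of the Tasks in Section 4**

| Task | DNCC | $(n,t)$-PNCC |
|---|---|---|
| Union of sets of size at most $k$ | No | Exactly when $tk<\lvert U\rvert$ |
| Intersection of nonempty sets | No | Exactly when $t=1$ |
| Maximum of nonnegative integers | No (report $0$) | Always |
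| Sum, independent inputs | No | Never |
| Sum, general prior | No | Exactly when a coalition's belief determines its sum |

Several questions remain. We show that truthful reporting is an equilibrium, and we make no claim that it is the only one. We have not treated continuous priors, a TTP limited to public announcements, or the replacement of the TTP by a protocol among rational parties. The bounds of Section 5 assume independent inputs, and we do not know whether their factor $t$ is needed.
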